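# Tight Approximation Bounds for Rooted Node-Disjoint Hop-Constrained Survivable Network Design with Fixed Hop Limit and Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a weighted undirected graph, a root, $d\ge2$ destinations and integers $k$ and $L$, we look for a minimum weight subgraph that joins the root to each destination by $k$ node-disjoint paths of at most $L$ edges. Let $p=\max\{L-4,0\}$. For all fixed $k\ge1$ and $L\ge3$, we give a deterministic polynomial-time algorithm with ratio $6L^2e^Lk^p\ln d$ that never exceeds the hop limit. We also show that, for every $\varepsilon>0$, the ratio $(1-\varepsilon)\lceil k/p\rceil^p\ln d$ is NP-hard to achieve, where $\lceil k/p\rceil^p$ is read as 1 if $p=0$. Thus, unless P = NP, the best ratio is $k^p\ln d$ up to a factor depending only on $L$. It does not grow with $k$ for three or four hops, and each further hop multiplies it by a factor of order $k$. For fixed $k\ge3$, we prove moreover that the best coefficient of $\ln d$ is $2^{\Theta(L)}$, again unless P = NP.

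**Keywords:** survivable network; node-disjoint paths; hop constraint; approximation algorithm; hardness of approximation

## 1. INTRODUCTION

Let $G=(N,E)$ be a simple undirected graph with nonnegative rational edge weights $w$. Let $s\in N$ be a *root*, $T\subseteq N\setminus\{s\}$ a set of $d\ge2$ *destinations*, and $k\ge1$ and $L\ge3$ two integers. The *Rooted $k$ Node-Disjoint Hop-Constrained Survivable Network Design Problem* (rooted $k$NHNDP) asks for a minimum weight set $F\subseteq E$ containing, for every $t\in T$, $k$ paths from $s$ to $t$ that have at most $L$ edges each and share no node other than $s$ and $t$.

In [4], Diarrassouba, Kutucu and Mahjoub consider the case $k=2$, which is strongly NP-hard by a reduction of Huygens et al. [10]. They study the polytope for $L=3$ and develop a Branch-and-Cut algorithm. This approach is extended to more paths in [5]. Several rooted instances in [4] have a root gap above 50%, and the authors single out the reduction of this gap and the treatment of longer paths as open directions. Both lead to one question: how close to the optimum can one get in polynomial time, and how does the answer depend on the number of hops and of paths?

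The main obstacle is that short disjoint paths are not characterized by cuts. Lovász et al. [16] show that Menger's theorem holds for node-disjoint paths of at most $L$ edges when $L\le4$, and fails when $L\ge5$. The natural formulation of [4, 11] has the same range of validity.

For $k=1$ and fixed $L$, logarithmic ratios are due to Kortsarz and Peleg [13] and Charikar et al. [2]. Chekuri and Jain [3] treat the different model in which one short path must survive any $k-1$ edge failures, and they allow the hop limit to be exceeded. The closest results concern $k$ arc-disjoint rooted paths in digraphs. Laekhanukit [14] obtains the ratio $O(Lk^{L-1}\log|N|)$ when an optimal solution has depth $L$. His feasibility proof uses Menger's theorem, so it does not bound the length of the output paths unless the graph is layered. Liao et al. [15] prove a lower bound $(k/L)^{\Omega(L)}$ for $L$-layered digraphs, assuming NP $\ne$ ZPP. To our knowledge, no logarithmic ratio was known for the rooted $k$NHNDP with $k\ge2$ and a general fixed hop limit.

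In this article, we answer the question for all fixed $k$ and $L$. Put $p=\max\{L-4,0\}$. Unless P = NP, the best polynomial-time ratio lies between
$$(1-\varepsilon)\lceil k/p\rceil^{p}\ln d\qquad\text{and}\qquad 6L^2e^Lk^{p}\ln d$$
for every $\varepsilon>0$, where $\lceil k/p\rceil^p$ is read as 1 if $p=0$. This determines both the dependence on $d$ and the exact exponent of $k$. In particular, the rooted problem of [4] has threshold $\Theta(\log d)$ for every fixed $L\ge3$. The exponent of $k$ becomes positive precisely at $L=5$, where Menger's theorem fails. We also show that an exponential dependence on $L$ is unavoidable as soon as $k\ge3$. The exponent of our running time depends on $k$ and $L$.

The algorithm works on the tree of all short walks, as in [14], with the greedy procedure of [2, 13]. In place of Menger's theorem it uses the set-pair inequality of Bollobás [1] and Frankl [9], and representative families in the sense of Monien [17]. The exact exponent comes from a separate treatment of the last three hops, and from crediting a destination for walks that only other destinations may need. The lower bound multiplies the hardness of set cover by the number of sources in an unprotected problem. These sources are then simulated from one root, using the padded tree of [15] or a planar construction.

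Section 2 develops the substitute for Menger's theorem, and Section 3 presents the algorithm. The lower bounds are proved in Section 4. Section 5 deals with several roots and with edge-disjoint paths, and Section 6 lists open questions. We close this section with some notation.

An *$L$-$st$-path* is a path from $s$ to $t$ with at most $L$ edges. We write $w(F)=\sum_{e\in F}w(e)$ and denote the optimal value by OPT. The integers $k$ and $L$ are constants throughout. Feasibility can therefore be tested by enumeration, and we assume that the instance is feasible.

## 2. NEW WALKS AND REPRESENTATIVE FAMILIES

An *$i$-walk* is a sequence $R=(v_0,\dots,v_i)$ with $v_0=s$ in which consecutive nodes are equal or adjacent. A stationary step uses no edge, and we set $w(vv)=0$. The walk is *in* $F$ if all its edges belong to $F$. Its *interior* is
$$I(R)=\{v_1,\dots,v_{i-1}\}\setminus\{s\}.$$
A *route* for $t$ is an $L$-walk with $v_L=t$ and $v_{L-1}\ne s$. The *stem* of a route is its initial $(L-3)$-walk.

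Let $q=(k-1)(L-1)$. A *blocker* is a set $X\subseteq N\setminus\{s\}$ with $|X|\le q$, and $R$ *avoids* $X$ if $I(R)\cap X=\emptyset$. A walk $R$ is *new* for a family $\mathcal F$ of walks if some blocker is avoided by $R$ and by no member of $\mathcal F$. Such a blocker is a *witness*. A subfamily $\mathcal A'\subseteq\mathcal A$ *represents* $\mathcal A$ if every blocker avoided by a member of $\mathcal A$ is avoided by a member of $\mathcal A'$.

**Theorem 1** ([9]). *Let $A_1,\dots,A_m$ be sets of size at most $a$, and $B_1,\dots,B_m$ sets of size at most $b$. If $A_j\cap B_j=\emptyset$ for all $j$, and $A_j\cap B_l\ne\emptyset$ for all $j<l$, then $m\le\binom{a+b}{a}$.*

Put $\beta_0=1$ and $\beta_i=\binom{q+i-1}{i-1}$ for $i\ge1$. These numbers are nondecreasing in $i$.

**Lemma 2.** *Let $i\ge1$. A sequence of $i$-walks, each new for the preceding ones, has at most $\beta_i$ terms. Every family of $i$-walks is represented by at most $\beta_i$ of its members.*

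**Proof.** For the first statement, apply Theorem 1 to the interiors and the witnesses. For the second, select members one at a time, each new for those already selected, until this is no longer possible. The selected members represent the family. ∎

The next lemma replaces the usual augmenting path argument.

**Lemma 3.** *Suppose that $F$ contains $k$ node-disjoint $L$-$st$-paths and $H$ does not. Let $\mathcal F$ be a family of routes for $t$ in $H$. Then some route for $t$ in $F$ is new for $\mathcal F$.*

**Proof.** For an $L$-$st$-path $P$, let $I(P)$ be its set of inner nodes, except that $I(P)=\{t\}$ when $P$ is the edge $st$. Paths are distinct and node-disjoint exactly when these sets are pairwise disjoint.

Every such $P$ gives a route with the same edges and with interior $I(P)$. To obtain it, repeat $s$ at the beginning, writing the edge $st$ as $(s,\dots,s,t,t)$. Conversely, every route $R$ for $t$ contains an $L$-$st$-path $P$ with $I(P)\subseteq I(R)$. This is clear unless $P$ is the edge $st$. In that case, $v_{L-1}\neq s$ forces $t$ to occur in $R$ before the last position.

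Let $P_1,\dots,P_k$ be node-disjoint $L$-$st$-paths in $F$, and suppose that none of their routes is new for $\mathcal F$. We replace them in turn by paths in $H$. When $P_j$ is considered, let $X$ be the union of the sets $I(P)$ over the other $k-1$ current paths. Then $X$ is a blocker avoided by the route of $P_j$, and hence by some $R\in\mathcal F$. Replacing $P_j$ by a path contained in $R$ as above keeps the paths node-disjoint. After $k$ replacements all the paths lie in $H$, a contradiction. ∎

## 3. APPROXIMATION ALGORITHM

In this section, we prove the following result.

**Theorem 4.** *For all fixed $k\ge1$ and $L\ge3$, the rooted $k$NHNDP has a deterministic polynomial-time approximation algorithm with ratio $6L^2e^Lk^{p}\ln d$, where $p=\max\{L-4,0\}$.*

We use the constants
$$\beta=\beta_L,\qquad \kappa=\beta_{L-3}=\binom{q+p}{p},\qquad A=L\beta\kappa .$$
Since $q+p\le k(L-1)$, we have
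$$\kappa\le \frac{k^p(L-1)^p}{p!}\le e^{L-1}k^p. \tag{3.1}$$

### 3.1. *General Framework*

The algorithm maintains a set $H$ of purchased edges. For each destination $t$, it also keeps a counter $a_t$ and a list $\mathcal F_t$ of routes for $t$ in $H$. Let $K_t$ be the union of the interiors of these routes. A destination is *active* as long as $H$ does not contain $k$ node-disjoint $L$-$st$-paths, and its *value* is then $2^{-a_t}$.

A route $(v_0,\dots,v_L)$ for an active destination $t$ is *useful* if at least one of the following holds:

- **(a)** it is new for $\mathcal F_t$;
- **(b)** $v_{L-3}\in K_t$, and its stem is new for the family of all $(L-3)$-walks in $H$ that end at $v_{L-3}$.

A route of type (b) need not help $t$ at all. It improves the access to one of the boundedly many nodes of $K_t$, and this can happen only a bounded number of times.

In each iteration we build an edge-weighted rooted tree $\mathcal T$ of height at most $L$. Some of its leaves are labelled by active destinations. It consists of two parts that share only the root.

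*The walk part* has a node for each $i$-walk, $0\le i\le L$, the root being $(s)$. The walk $(v_0,\dots,v_i)$ is a child of $(v_0,\dots,v_{i-1})$, joined to it with weight $w(v_{i-1}v_i)$. An $L$-walk is labelled $t$ if it is a useful route for $t$.

*The hub part* has three levels.

- For each $y\in N$ and each set $S$ of at most $\beta$ nodes equal or adjacent to $y$, the root has a child $(S,y)$, with weight $\sum_{x\in S}w(xy)$.
- For each $z$ equal or adjacent to $y$, the node $(S,y)$ has a child $(S,y,z)$, with weight $w(yz)$.
- For each $t\in T$ equal or adjacent to $z$, the node $(S,y,z)$ has a child $(S,y,z,t)$, with weight $w(zt)$.

The leaf $(S,y,z,t)$ is labelled $t$ if there is a useful route $(Q,y,z,t)$ for $t$ whose stem $Q$ is in $H$ and ends in $S$.

A *subtree* always contains the root. Its *value* is the sum of the values of its distinct labels. If this is positive, its *density* is its weight divided by its value. To *buy* a subtree is to add to $H$ all edges of $G$ named in its edge weights. This costs at most the weight of the subtree, and it places in $H$ a useful route for each label.

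The next lemma is the greedy argument of [2, 13]. We include the proof because our labels carry values.

**Lemma 5.** *Consider a rooted tree of fixed height at most $h$, with nonnegative edge weights and at least one labelled leaf. One can find in polynomial time a subtree whose density is at most $h$ times the minimum.*

**Proof.** We use induction on $h$. The value is subadditive, so the minimum is attained by a subtree with a single edge $e$ at the root. We try every $e$. If $e$ leads to a leaf there is only one candidate, which settles $h=1$.

Otherwise, apply the algorithm for height $h-1$ to the tree below $e$, erase the labels collected, and repeat while labels remain. The candidates consist of $e$ and the first $j$ subtrees found, for $j=1,2,\dots$. We return the best candidate over all $e$ and $j$. There are at most $d$ recursive calls for each $e$.

Let an optimal subtree use $e$ and have weight $w(e)+C$ and value $g$. While the collected value is below $g/h$, the tree below $e$ has a subtree of density at most $C/(g-g/h)$. The next subtree found therefore has density at most $hC/g$. The first candidate of value $g'\ge g/h$ thus has weight at most $w(e)+hCg'/g$, and density at most $h(w(e)+C)/g$. ∎

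---
**Algorithm 1** Approximation algorithm for the rooted $k$NHNDP

**Data:** $G$, $w$, $s$, $T$. **Result:** a feasible set $H$.

1. Set $H\leftarrow\emptyset$. For all $t\in T$, set $\mathcal F_t\leftarrow\emptyset$ and $a_t\leftarrow0$.
2. While some destination is active:
   - build $\mathcal T$ and find a subtree by Lemma 5;
   - for each label $t$ of the subtree, choose one useful route that the subtree supplies, increase $a_t$ by one, and append the route to $\mathcal F_t$ if it satisfies (a);
   - buy the subtree.
3. Return $H$.

---

The tree has polynomial size. Activity and usefulness can be tested by enumerating walks and blockers. Hence each iteration takes polynomial time.

### 3.2. *Analysis*

**Lemma 6.** *At all times, $a_t\le A$ for every $t\in T$.*

**Proof.** By Lemma 2, at most $\beta$ routes of type (a) are chosen for $t$. Hence $K_t$, which only grows, never has more than $(L-1)\beta$ nodes.

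If $L=3$, type (b) does not occur, because $v_0=s\notin K_t$. Let $L\ge4$ and fix a node $x$. Consider the successive routes of type (b) chosen for $t$ with $v_{L-3}=x$. Their stems are bought, so each stem is new for the preceding ones. By Lemma 2 there are at most $\kappa$ of them. Thus $a_t\le\beta+(L-1)\beta\kappa\le A$. ∎

The following lemma is the core of the analysis.

**Lemma 7.** *In every iteration, $\mathcal T$ has a subtree of weight at most $4L\kappa\,\mathrm{OPT}$ that carries all active destinations as labels.*

**Proof.** Let $F^*$ be an optimal solution. By Lemma 3, each active $t$ has a route $R_t$ in $F^*$ that is new for $\mathcal F_t$. Let $X_t$ be a witness. After intersecting it with $K_t$, we may assume that $X_t\subseteq K_t$.

Denote the last four terms of $R_t$ by $x_t,y_t,z_t,t$. No term of $R_t$ before the last lies in $X_t$. Any route for $t$ that avoids $X_t$ satisfies (a).

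Let $T_1$ be the set of active $t$ for which some $(L-3)$-walk in $H$ ends at $x_t$ and avoids $X_t$. Let $T_2$ consist of the other active destinations. If $L=3$, then $T_2=\emptyset$. We treat the two sets separately.

*Case 1: the destinations in $T_1$.* For $t\in T_1$, take such a walk and extend it by $y_t$. The resulting $(L-2)$-walk $Q_t$ avoids $X_t$. For each node $y$, choose at most $\beta_{L-2}\le\beta$ walks representing $\{Q_t:t\in T_1,\ y_t=y\}$. Let $S_y$ be the set of their second-to-last terms.

If $t\in T_1$ and $y_t=y$, one of the chosen walks avoids $X_t$. Its extension by $z_t,t$ is a route avoiding $X_t$, whose stem is in $H$ and ends in $S_y$. Hence the leaf $(S_y,y,z_t,t)$ is labelled $t$.

Consider the subtree spanned by these leaves. Its weights involve only edges of $F^*$. On each of its three levels, every ordered pair of nodes is charged at most once. Its weight is therefore at most $6\,\mathrm{OPT}$.

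*Case 2: the destinations in $T_2$.* We first define families $\mathcal W_i(v)$ of $i$-walks in $F^*$ ending at $v$, for $0\le i\le L-3$. The only 0-walk is $(s)$, and it forms $\mathcal W_0(s)$. For $i\ge1$, consider all walks in $F^*$ obtained by appending $v$ to a member of $\bigcup_u\mathcal W_{i-1}(u)$. Let $\mathcal W_i(v)$ represent them, with $|\mathcal W_i(v)|\le\beta_i\le\kappa$.

Let $t\in T_2$ and write $R_t=(v_0,\dots,v_L)$. If a member of $\mathcal W_{i-1}(v_{i-1})$ avoids $X_t$, then so does its extension by $v_i$, and hence so does some member of $\mathcal W_i(v_i)$. By induction, there is a walk $Q_t\in\mathcal W_{L-3}(x_t)$ avoiding $X_t$. Since $t\notin T_1$, the blocker $X_t$ witnesses that

$$Q_t\text{ is new for the }(L-3)\text{-walks in }H\text{ that end at }x_t. \tag{3.2}$$

For each node $y$, choose a family $\mathcal Q_y$ of at most $\kappa$ walks representing $\{Q_t:t\in T_2,\ y_t=y\}$. These walks may have different last terms. Recall that the last term of a walk does not contribute to its interior.

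Given $t\in T_2$, take $t'\in T_2$ such that $y_{t'}=y_t$ and $Q_{t'}\in\mathcal Q_{y_t}$ avoids $X_t$. Then
$$R'_t=(Q_{t'},y_t,z_t,t)$$
is a route in $F^*$. If $x_{t'}\notin X_t$, this route avoids $X_t$ and satisfies (a). If $x_{t'}\in X_t$, then $x_{t'}\in K_t$, and (3.2) applied to $t'$ shows that the route satisfies (b). In both cases $R'_t$ is a leaf labelled $t$.

Consider the subtree spanned by the leaves $R'_t$. Fix a level $i$ and an ordered pair $(u,v)$. The number of $i$-walks of this subtree with last step $(u,v)$ is at most

- $|\mathcal W_i(v)|$ if $i\le L-3$;
- $|\mathcal Q_v|$ if $i=L-2$;
- $|\mathcal Q_u|$ if $i=L-1$;
- one if $i=L$.

Each of these numbers is at most $\kappa$. The subtree thus has weight at most $2L\kappa\,\mathrm{OPT}$.

The union of the two subtrees proves the lemma, since $6\le2L\kappa$. ∎

**Proof of Theorem 4.** By Lemma 7, every iteration finds a subtree with at least one label. By Lemma 6, there are at most $Ad$ iterations. The output is feasible because no destination remains active.

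Let $\Phi$ and $\Phi'$ be the total value of the active destinations before and after an iteration, and let $g$ be the value of the subtree bought. Each of its labels becomes inactive or has its value halved, so $\Phi-\Phi'\ge g/2$. By Lemmas 5 and 7, the iteration costs at most
$$g\cdot\frac{4L^2\kappa\,\mathrm{OPT}}{\Phi}\le 8L^2\kappa\,\mathrm{OPT}\cdot\frac{\Phi-\Phi'}{\Phi}.$$
The last fraction is at most $\ln(\Phi/\Phi')$ when $\Phi'>0$, and it equals 1 in the final iteration. Initially $\Phi=d$, and $\Phi\ge2^{-A}$ whenever $\Phi>0$. Summing gives
$$w(H)\le 8L^2\kappa\,(\ln d+A+1)\,\mathrm{OPT}. \tag{3.3}$$

If $\ln d\ge A+1$, then (3.1) and (3.3) give the ratio $16L^2e^{L-1}k^p\ln d\le 6L^2e^Lk^p\ln d$. Otherwise $d$ is bounded by a constant. We then solve the problem exactly in polynomial time, by enumerating $k$ paths for each destination. ∎

## 4. LOWER BOUNDS

We first prove a lower bound for a problem with several sources and no protection. We then show how disjoint paths simulate these sources.

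### 4.1. *A Problem with B Sources*

A *$B$-source instance* is a weighted graph with five layers $N_0,\dots,N_4$, in which every edge joins consecutive layers. The layer $N_0=\{h_1,\dots,h_B\}$ consists of the *sources*, and each $t\in N_4$ is assigned a source $h(t)$. A solution is an edge set containing a path of four edges from $h(t)$ to $t$ for every $t\in N_4$. We put $d=|N_4|$.

We rely on two known reductions. The first is due to Dinur and Steurer [6], building on Feige [8] and Moshkovitz [19].

**Theorem 8** ([6, 19]). *For every $\eta>0$, there are a constant $c>0$ and a polynomial-time reduction that maps a 3SAT formula $\varphi$ to an integer $\tau\geq1$ and a family $\mathcal S$ of sets covering a ground set of size $n\ge|\varphi|^c$, with the following properties. If $\varphi$ is satisfiable, some $\tau$ sets form a cover. Otherwise, every cover has at least $(1-\eta)\tau\ln n$ sets.*

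The bound on $n$ holds because the ground set in that reduction is at least as large as a fixed power of the underlying projection game.

A *projection game* consists of a bipartite graph with sides $U$ and $V$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uv}:\Sigma\to\Sigma'$ for each edge $uv$. A labelling $\lambda$ of $U$ by $\Sigma$ and of $V$ by $\Sigma'$ satisfies $uv$ if $\pi_{uv}(\lambda(u))=\lambda(v)$.

**Theorem 9** ([20], in the regular form of [8]). *For every $\delta>0$, there is a polynomial-time reduction from 3SAT to projection games with constant alphabets, regular on each side, with the following properties. If the formula is satisfiable, some labelling satisfies all edges. Otherwise, every labelling satisfies at most a fraction $\delta$ of them.*

The next theorem multiplies the set cover gap by $B$. Its encoding of labels by edges follows Dodis and Khanna [7], and checking $B$ questions at once is in the spirit of [8, 12]. Hiding each question in a random tuple is an idea used in fortification [18]. Here it controls solutions that serve only a small fraction of the demands.

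**Theorem 10.** *For all fixed $B\ge1$ and $\varepsilon\in(0,1)$, there is a polynomial-time reduction from 3SAT to a feasible $B$-source instance and a number $\theta>0$ with the following properties. If the formula is satisfiable, the optimum is at most $\theta$. Otherwise, it exceeds $(1-\varepsilon)B\theta\ln d$.*

**Proof.** Choose a rational $\eta>0$ with $(1-\eta)/(1+\eta)^2>1-\varepsilon$, and put
$$\Lambda=\lceil 2B/\eta\rceil,\qquad M=B\Lambda^2,\qquad \delta=\frac1{\Lambda M^2}.$$
Apply Theorem 9 to the given formula $\varphi$.

A *question* for $v\in V$ is a pair $(W,i)\in U^M\times\{1,\dots,M\}$ such that $W_i$ is adjacent to $v$. A *star* is a tuple
$$\omega=\big(v,(W^1,i_1),\dots,(W^B,i_B)\big)$$
made of a node $v$ and $B$ questions for it. Let $\Omega$ be the set of stars. In a uniformly random star, the questions are independent given $v$. By regularity, $v$ is uniform in $V$ and each $W^c$ is uniform in $U^M$. For $a\in\Sigma^M$, write $\pi_{\omega,c}(a)=\pi_{uv}(a_{i_c})$, where $u=W^c_{i_c}$.

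Next apply Theorem 8 to a conjunction of polynomially many copies of $\varphi$, enough to ensure that $n\ge(B|\Omega|)^{1/\eta}$.

*Construction.* The layers are as follows, where $S\in\mathcal S$, $1\le c\le B$, $W\in U^M$, $a\in\Sigma^M$, $\omega\in\Omega$, $b\in\Sigma'$, and $j$ ranges over the ground set.

- $N_1$ consists of the tuples $(S,c,W,a)$.
- $N_2$ and $N_3$ each contain one copy of every tuple $(S,\omega,b)$.
- $N_4$ consists of the tuples $(j,\omega,c)$, and the source of $(j,\omega,c)$ is $h_c$.

There are four kinds of edges:

- $h_c$ is joined to $(S,c,W,a)$, with weight $\eta/(B|U|^M)$;
- $(S,c,W^c,a)$ is joined to $(S,\omega,\pi_{\omega,c}(a))\in N_2$, with weight 0, where $W^c$ is taken from $\omega$;
- the two copies of $(S,\omega,b)$ are joined, with weight $1/|\Omega|$;
- $(S,\omega,b)\in N_3$ is joined to $(j,\omega,c)$, with weight 0, whenever $j\in S$.

The instance is feasible and has polynomial size. Moreover $d=nB|\Omega|$, so $\ln d\le(1+\eta)\ln n$. Put $\theta=(1+\eta)\tau$.

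*Case 1: $\varphi$ is satisfiable.* Let $\lambda$ satisfy all edges of the game, and apply it to tuples coordinatewise. Take all edges of weight 0. For each $S$ in a cover of size $\tau$, take the edges from $h_c$ to $(S,c,W,\lambda(W))$ for all $c$ and $W$. Take also the edges between the copies of $(S,\omega,\lambda(v))$ for all stars $\omega$, where $v$ is the first entry of $\omega$. This is a solution of weight $\theta$.

*Case 2: $\varphi$ is not satisfiable.* Let $F$ be a solution and fix $S\in\mathcal S$. Let $A_c(W)$ be the set of $a$ for which $F$ joins $h_c$ to $(S,c,W,a)$. Let $C(\omega)$ be the set of $b$ for which $F$ joins the copies of $(S,\omega,b)$. With $\ell_c=\mathbb E_W|A_c(W)|$, the edges of $F$ indexed by $S$ have weight
$$w_S=\frac{\eta}{B}\sum_c\ell_c+\mathbb E_\omega|C(\omega)|.$$
Say that $S$ *serves* $(\omega,c)$ if $\pi_{\omega,c}(A_c(W^c))$ meets $C(\omega)$. Let $\nu_S(\omega)$ be the number of such $c$. We claim that
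$$\mathbb E_\omega\,\nu_S(\omega)\le w_S. \tag{4.1}$$

This claim suffices. Indeed, for each $(\omega,c)$, the sets serving it form a cover, because $F$ connects every $(j,\omega,c)$ to $h_c$. Summing (4.1) over $S$ then gives
$$w(F)\ge B(1-\eta)\tau\ln n>(1-\varepsilon)B\theta\ln d.$$

To prove (4.1), let $A'_c(W)=A_c(W)$ if $|A_c(W)|\le\Lambda$, and let $A'_c(W)=\emptyset$ otherwise. Put $P_c=\pi_{\omega,c}(A'_c(W^c))$. Then
$$\nu_S(\omega)\le|C(\omega)|+\#\{c:|A_c(W^c)|>\Lambda\}+\#\{c<c':P_c\cap P_{c'}\ne\emptyset\}. \tag{4.2}$$
To see this, assign an element of $P_c\cap C(\omega)$ to each served index not counted by the second term. An element assigned to $m$ indices produces $\binom m2\ge m-1$ intersecting pairs.

By Markov's inequality, the second term of (4.2) has expectation at most $\sum_c\ell_c/\Lambda$. For the third term, define
$$f_c(v,b)=\Pr[b\in P_c\mid v],\qquad \Gamma_c=\mathbb E_v\sum_b f_c(v,b)^2.$$
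Conditional independence gives, for $c\neq c'$,
$$\Pr[P_c\cap P_{c'}\ne\emptyset]\le\mathbb E_v\sum_bf_c(v,b)f_{c'}(v,b)\le\frac{\Gamma_c+\Gamma_{c'}}2. \tag{4.3}$$

We bound $\Gamma_c$ in two ways, omitting the index $c$. Let $\chi(W)$ be the indicator of $A'(W)\ne\emptyset$, and let $\mu=\mathbb E\chi\le\ell$. Let $g(v)=\Pr[P\ne\emptyset\mid v]$. Then $f(v,b)\le g(v)$ and $\sum_bf(v,b)\le\Lambda g(v)$.

First, put $\chi_i(u)=\mathbb E[\chi\mid W_i=u]$. The number $g(v)$ is the average of $\chi_i(u)$ over all $i$ and all neighbours $u$ of $v$. The functions $\chi_i(W_i)-\mu$ are the projections of $\chi-\mu$ onto pairwise orthogonal subspaces, namely the mean-zero functions of the $i$th coordinate. Hence $\sum_i\operatorname{Var}\chi_i\le\operatorname{Var}\chi\le\mu$. By Jensen's inequality and regularity,
$$\Gamma\le\Lambda\,\mathbb E_vg(v)^2\le\frac{\Lambda}{M}\sum_i\mathbb E_u\chi_i(u)^2\le\Lambda\Big(\mu^2+\frac{\mu}{M}\Big). \tag{4.4}$$

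Second, label each $v$ by a symbol $b$ maximizing $f(v,b)$. To label $u$, choose $(W,i)$ uniformly subject to $W_i=u$, choose $a$ uniformly in $A'(W)$, and use $a_i$. If $A'(W)$ is empty, use any label. The expected fraction of satisfied edges is at least $\mathbb E_v\max_bf(v,b)/\Lambda$, and it cannot exceed $\delta$. Therefore
$$\Gamma\le\Lambda\,\mathbb E_v\max_bf(v,b)\le\Lambda^2\delta=\frac{\Lambda}{M^2}. \tag{4.5}$$

Using (4.4) if $\mu\le1/M$ and (4.5) otherwise, we obtain $\Gamma_c\le2\Lambda\ell_c/M$. By (4.3), the third term of (4.2) has expectation at most $(B\Lambda/M)\sum_c\ell_c=\sum_c\ell_c/\Lambda$. Since $2/\Lambda\le\eta/B$, inequality (4.1) follows. ∎

### 4.2. *The Exponent of k*

Put $r=\lceil k/p\rceil$ if $p\ge1$, and $r=1$ if $p=0$. In the constructions below, every added path has new inner nodes and edges of weight 0. A *spare path* for a destination is an added path of exactly $L$ edges from the root to that destination.

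**Theorem 11.** *For all fixed $k\ge1$, $L\ge3$ and $\varepsilon\in(0,1)$, it is NP-hard to approximate the rooted $k$NHNDP within $(1-\varepsilon)\,r^p\ln d$.*

**Proof.** For $L=3$ we use Theorem 8 directly. Join $s$ to a node for each set by an edge of weight 1. Join each set to each of its elements by a path of $L-1$ edges. The elements are the destinations, and each receives $k-1$ spare paths. Reaching any destination takes $L$ edges, so the optimum is the size of a minimum cover.

Now let $L\ge4$, so that $L=p+4$. Take a $B$-source instance with $B=r^p$, and let $T=N_4$. Add a complete $r$-ary tree of depth $p$, with root $s$ and edges of weight 0, whose leaves are the sources. The *level* of a tree node is its depth, and the nodes of $N_j$ have level $p+j$.

For $t\in T$, let $Z_t$ be the set of siblings of the non-root nodes on the tree path from $s$ to $h(t)$. Then $|Z_t|=p(r-1)\le k-1$. For each $t$ and each $u\in Z_t$ of level $i$, add

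- an *entry path* of $i+1$ edges from $s$ to $u$;
- an *exit path* of $L-i-1$ edges from $u$ to $t$.

Finally, give $t$ exactly $k-1-|Z_t|$ spare paths. We show that the optimum is unchanged. We may assume that every solution contains all added edges.

Suppose that a solution of the $B$-source instance is given. Its path from $h(t)$ to $t$, preceded by the tree path, is an $L$-$st$-path that misses $Z_t$. The entry, exit and spare paths of $t$ provide $k-1$ further $L$-$st$-paths, and all $k$ are node-disjoint.

Conversely, among $k$ node-disjoint $L$-$st$-paths there is one, say $P$, that is not spare and misses $Z_t$. Let $t'$ be the first destination on $P$. A tree edge or an edge of the instance changes the level by one, while an entry path gains fewer levels than it has edges. Thus reaching $t'$ takes at least $L-1$ edges through an exit path, and at least $L$ edges otherwise. No two destinations are adjacent, so $t'=t$.

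As $P$ misses $Z_t$, it does not end with an exit path. It therefore has exactly $L$ edges and gains a level at each step. In particular, it follows the tree from $s$ to a source. This source is $h(t)$, since $P$ misses $Z_t$, and the last four edges of $P$ join $h(t)$ to $t$.

The two optima and the numbers of destinations agree, and Theorem 10 completes the proof. ∎

### 4.3. *Three Paths*

Theorem 11 gives only $(1-\varepsilon)\ln d$ when $k\le L-4$. The next result shows that three paths already simulate exponentially many sources. Two of them enclose the third in a planar graph.

**Theorem 12.** *For all fixed $k\ge3$, $L\ge25$ and $\varepsilon\in(0,1)$, it is NP-hard to approximate the rooted $k$NHNDP within $(1-\varepsilon)\,2^{\lfloor(L-7)/18\rfloor}\ln d$.*

**Proof.** Put $m=\lfloor(L-7)/18\rfloor$ and $\gamma=3m+1$, so that $L>6\gamma$.

For each binary word $\sigma$ of length at most $m$, place three points $(\sigma,1),(\sigma,2),(\sigma,3)$ on the horizontal line at height $-|\sigma|$. On each line, order the points lexicographically from left to right. For $|\sigma|<m$, draw straight segments from $(\sigma,j)$ to $(\sigma0,j)$ and to $(\sigma1,j)$.

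The only crossings are between the segments $(\sigma,i)(\sigma1,i)$ and $(\sigma,j)(\sigma0,j)$ with $i<j$. Thus each segment is crossed at most twice. Turning the crossings into nodes gives a plane graph $\Pi$ in a horizontal strip, and we give its edges weight 0. For each $\sigma$ of length $m$, the segments along $\sigma$ form three disjoint paths from $(\emptyset,j)$ to $(\sigma,j)$, $j=1,2,3$. Each has at most $3m$ edges.

Take a $B$-source instance with $B=2^m$. Subdivide each of its edges into $\gamma$ edges, one of which keeps the weight while the others have weight 0. Identify the sources with the nodes $(\sigma,2)$, $|\sigma|=m$. Add a root $s$ joined to $(\emptyset,1)$ and $(\emptyset,3)$ by single edges, and to $(\emptyset,2)$ by a path of $L-5\gamma$ edges.

For each $t\in N_4$ with $h(t)=(\sigma,2)$, create a destination $\hat t$ adjacent to $t$. Join $\hat t$ to $(\sigma,1)$ and to $(\sigma,3)$ by two *long paths* of $L-\gamma$ edges, and give it $k-3$ spare paths. All added edges have weight 0.

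A path of four edges from $h(t)$ to $t$ in the original instance yields an $s\hat t$-path with at most $(L-5\gamma)+3m+4\gamma+1=L$ edges. The two paths through $(\sigma,1)$ and $(\sigma,3)$ have at most $1+3m+(L-\gamma)=L$ edges. With the spare paths, we obtain $k$ node-disjoint $L$-$s\hat t$-paths.

Conversely, consider $k$ such paths. As $\hat t$ has degree $k$, they include its spare paths. The other three start by going from $s$ to the three top nodes of $\Pi$. Let $P$ be the one that goes to $(\emptyset,2)$. From there, $P$ has at most $5\gamma<L-\gamma$ edges left. It therefore uses no long path and ends with the edge $t\hat t$.

The other two paths must end with the two long paths of $\hat t$. Each has at most $3m<\gamma$ edges between its first edge and its long path, so this portion stays in $\Pi$. The path $P$ first leaves $\Pi$ at some source $(\sigma',2)$. We thus have three disjoint paths from the top of the strip to its bottom. By planarity they keep their left-to-right order, so $(\sigma',2)$ lies between $(\sigma,1)$ and $(\sigma,3)$. Hence $\sigma'=\sigma$.

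From $h(t)$ to $t$, the path $P$ has fewer than $5\gamma$ edges, and so it traverses at most four subdivided edges. It needs four to pass from $N_0$ to $N_4$. These form a path from $h(t)$ to $t$ in the original instance.

The two optima agree, and Theorem 10 applies. ∎

Theorems 4, 11 and 12 together give the announced thresholds.

**Corollary 13.** *Assume P $\ne$ NP. For fixed $k\ge1$ and $L\ge3$, the best polynomial-time ratio for the rooted $k$NHNDP is $\Theta(k^{\max\{L-4,0\}}\ln d)$, where the implied constants depend only on $L$. For each fixed $k\ge3$, the best coefficient of $\ln d$ is $2^{\Theta(L)}$ as $L$ grows.*

## 5. SEVERAL ROOTS AND EDGE-DISJOINT PATHS

Suppose first that there are $d$ demands $(s,t)$ whose sources $s$ belong to a set of $\rho$ roots.

**Corollary 14.** *Fix $\rho\ge1$, $k\ge1$ and $L\ge4$. The node-disjoint problem with $\rho$ roots can be approximated in polynomial time within $6\rho L^2e^Lk^{L-4}\ln d$. For every $\varepsilon\in(0,1)$, it is NP-hard to approximate within $(1-\varepsilon)\rho\,r^{L-4}\ln d$.*

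**Proof.** For the upper bound, apply Theorem 4 to each root and take the union. A root with a single demand is treated exactly.

For the lower bound, take $B=\rho r^p$ in the proof of Theorem 11 and distribute the sources among $\rho$ disjoint trees. The demand of $t$, its entry paths and its spare paths use the root of the tree containing $h(t)$. The argument on levels is unchanged. ∎

The method also applies to the edge-disjoint problem studied in [10], although we do not obtain the exact exponent of $k$ there.

**Corollary 15.** *For fixed $k\ge1$ and $L\ge3$, the rooted problem with $k$ edge-disjoint $L$-$st$-paths per destination has a polynomial-time $O(\log d)$-approximation. For every $\varepsilon\in(0,1)$, it is NP-hard to approximate within $(1-\varepsilon)\ln d$.*

**Proof.** Let $I(R)$ be the set of edges of $R$, let blockers be sets of at most $(k-1)L$ edges, and call every $L$-walk to $t$ a route. Lemma 2 holds with the bound $\beta=\binom{kL}{L}$ for all $i\le L$. Lemma 3 holds by the same exchange argument, with $I(P)$ the edge set of $P$.

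Run Algorithm 1 with condition (a) and the walk part only. Then $a_t\le\beta$. Construct the families $\mathcal W_i(v)$ of Lemma 7 for all $i\le L$. For each active $t$, the family $\mathcal W_L(t)$ contains a route avoiding $X_t$. These routes span a subtree of weight at most $2L\beta\,\mathrm{OPT}$. The calculation leading to (3.3) now gives the ratio $4L^2\beta(\ln d+\beta+1)$.

The first construction in the proof of Theorem 11 is valid for every $L\ge3$ and for edge-disjoint paths. It gives the lower bound. ∎

## 6. CONCLUSION

We have determined the approximability of the rooted $k$NHNDP for fixed $k$ and $L$, up to a factor depending only on $L$ and assuming P $\ne$ NP. The lower bounds also limit what cutting planes can achieve. Our reductions show that the optimal value itself is hard to estimate. Hence, unless P = NP, no relaxation solvable in polynomial time has a worst-case integrality gap below the bounds of Theorems 11 and 12. This includes any relaxation given by valid inequalities that can be separated in polynomial time.

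Several questions remain. For $k=2$ the threshold is $\Theta(\log d)$ for each fixed $L\ge3$, but we do not know whether its coefficient grows polynomially or exponentially with $L$. The construction of Theorem 12 needs a path on each side of the enclosed one. The exact exponent of $k$ for edge-disjoint paths is also open. Finally, Algorithm 1 enumerates large families of walks and hubs. It would be useful to know whether they can be generated on demand, so that the method could serve as a primal heuristic in a Branch-and-Cut algorithm.
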